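\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{\,\mathrm{d}}}
\newcommand{\de}{d_{\mathrm{e}}}
\newcommand{\Si}{\operatorname{Si}}
\newcommand{\done}{\hspace*{\fill}$\square$}
\allowdisplaybreaks

\begin{document}

\title{Insensitive Spatial File Sharing Systems\\ and Their Determinantal Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the peer-to-peer model of Baccelli, Mathieu and Norros, peers serve
each other at rates that depend on their distances. We ask when the
steady state is insensitive, meaning that it depends on the file size
laws, which may vary with the location, only through their common
mean. For uniform arrivals in a compact convex domain, we examine all
strictly decreasing rate functions and all peering rules that serve a
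peer whenever another one is close enough. Exactly one system is
insensitive: peers on a line, connected to the two adjacent peers at
the TCP rate $C/r$. Its steady state consists of every other point of
a Poisson process. We extend this solution to a non-additive rate rule
on any compact metric space of strict negative type. For all file size
laws of given mean, the steady state is unique and determinantal, and
additional demand never increases the mean latency at any location. In
the plane, the rule amounts to slowing down nearest-peer TCP
connections by a state-dependent factor between $1/\pi$ and $1$. On a
large square, the mean latency then tends to an explicit constant
times $\lambda^{-1/3}$, for every arrival rate $\lambda$.
\end{abstract}

\section{Introduction}

When a peer-to-peer (P2P) system is limited by the network rather than
by the access links, the positions of the peers matter. Baccelli,
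Mathieu and Norros \cite{BMN} described this situation by a spatial
birth-and-death process. Peers arrive at random locations, download
from their neighbors at distance-dependent rates, and leave when they
are done. Two phenomena came out of their analysis. The mean latency
can decrease with the load (\emph{super-scalability}), and the peers
present at a given time avoid one another (\emph{repulsion}).

That analysis assumes exponential file sizes, although a constant size
would be more natural. Its latency formulas are limits or
approximations, except in an example where all peers are connected at
the same rate and space plays no role. This leads to the question
studied here. Can the transport protocol and the peering rule be
chosen so that distances matter, but the law of the file size does
not? If so, what is the steady state?

\subsection{Contributions}

{\bf A single insensitive system.}
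Consider uniform arrivals in a convex body, a strictly decreasing rate
function, and a peering rule that serves a peer whenever another one
is close enough. Theorem~\ref{thm:rigid} shows that insensitivity, for
file size laws that may depend on the location, determines the
dimension, the protocol and the overlay. The domain must be a segment,
the rate must be the TCP rate $C/r$, and each peer must be connected
to the adjacent ones. This is also the only such system that is
reversible for exponential sizes. Theorem~\ref{thm:line} solves it and
gives a stationary regime on the whole line.\\

{\bf A determinantal steady state.}
To leave the line, one has to relax the assumption that pairwise rates
add up. We introduce an \emph{overlap rule}, which discounts the
common parts of the routes of a peer. On a compact metric space of
strict negative type, with any non-atomic demand, this rule is
insensitive and its steady state is a determinantal point process
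(Theorem~\ref{thm:det}). The mean latency at each location is the
value of a quadratic minimization problem. Repulsion and
super-scalability are then measured by the same function: the deficit
of pairs at $(x,y)$ equals the latency saved at $x$ per unit of demand
added at $y$ (Corollary~\ref{cor:resp}).\\

{\bf An exact law in the plane.}
In the plane, the overlap rule can be realized by slowing down the
connections of the nearest-peer TCP system by factors in $[1/\pi,1]$.
Factors confined to $[\theta,1]$ with $\theta>1/2$ can never give
insensitivity (Theorem~\ref{thm:throttle}). For the slowed-down system
on a large square, with arrival rate $\lambda$ and mean file size $F$,
the mean latency tends to
\begin{equation}\label{eq:headline}
\frac{\pi^{4/3}}{3\sqrt3}\left(\frac FC\right)^{2/3}\lambda^{-1/3}
\end{equation}
(Theorem~\ref{thm:plane}). This holds at every load and for every file
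size law with finite mean, constant sizes included.

\subsection{Related Work}

The model of \cite{BMN} was developed in \cite{BMNV}. For exponential
sizes and bounded, monotone, integrable rate functions, the stationary
regime on the whole space was constructed in \cite{BMN17}, together
with a repulsion inequality and a hierarchy of moment equations. These
works do not give the stationary law. The exponent $-1/3$ of
\eqref{eq:headline} appears in \cite{BMN}, in a fluid approximation of
the system where each peer selects its $L$ nearest peers. We know of
no earlier exact solution with distance-dependent rates.

The link between balance and insensitivity is classical. Bonald and
Prouti\`ere \cite{BP02} proved that the two are equivalent in
processor-sharing networks with finitely many nodes; see also
\cite{Zach}, and \cite{HS99} for spatial queues.
Propositions~\ref{prop:suff} and~\ref{prop:nec} adapt this theory. We
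prove them because our systems have a continuum of classes and never
empty in steady state. The idea of giving up some rate in exchange for
insensitivity is that of balanced fairness \cite{BP03}.

Spitzer \cite{Spitzer} and Holley and Stroock \cite{HolStr} related
reversible nearest-neighbor birth-and-death processes in dimension one
to renewal processes. For exponential sizes, the computation of
Section~\ref{sec:toy} is an instance of this relation. The identity
behind it is also used for the birth rates studied by Liggett
\cite{Liggett}.

The point processes that we obtain are known in other contexts. On the
line, we find Macchi's determinantal renewal process \cite{Macchi}. On
networks, we find an analogue of the roots of random spanning forests
\cite{LeJan,AG}. In general, we find continuous versions of the
extended L-ensembles that Tremblay \emph{et al.} \cite{TBUA} build
from distance matrices, and we identify the kernel by their limiting
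procedure. Reversible dynamics can be built for a given determinantal
process from its conditional intensity, see e.g.\ \cite{CY}. What we
add is the classification, the realization of these processes by TCP
file sharing systems, and the resulting performance laws.

\section{An Insensitive Toy Example}\label{sec:toy}

Let peers arrive on the segment $[0,\ell]$ at rate $\lambda$ per unit
length. Each peer exchanges data with the next peer on its left and
the next peer on its right, when they exist, at rate $C/r$ over a
distance $r$. We call this the \emph{adjacent TCP system}. A peer
whose neighbors are at distances $a$ and $b$ gets the rate
\[
\frac Ca+\frac Cb=\frac{(a+b)/C}{(a/C)(b/C)} .
\]
When it leaves, the gaps $a$ and $b$ merge into the gap $a+b$. So, for
$\phi=\{x_1<\dots<x_n\}$, let
\begin{equation}\label{eq:gaps}
\Psi(\phi)=\prod_{i=1}^{n-1}\frac{x_{i+1}-x_i}{C},
\qquad \Psi(\emptyset)=0 .
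\end{equation}
The rate of any peer $x$, extreme or not, is
$\Psi(\phi\setminus\{x\})/\Psi(\phi)$.

For exponential sizes of mean $F$, this is a detailed balance
relation. It gives a stationary density proportional to
\begin{equation}\label{eq:toy}
\kappa^{2n-1}\prod_{i=1}^{n-1}(x_{i+1}-x_i),
\qquad \kappa=\sqrt{\frac{\lambda F}{C}} .
\end{equation}
The product is the volume of the ways to put one more point in each
gap. The steady state can therefore be sampled as follows: draw a
Poisson process of intensity $\kappa$ conditioned to have an odd
number of points, and keep the first point, the third, and so on.

We will see that this law is the same for all file size distributions.
The rest of the paper determines how far the example extends.

\section{Spatial P2P Systems}\label{sec:model}

\subsection{Dynamics}

Peers live in a compact metric space $(D,d)$. They arrive according to
a Poisson process of intensity $\Lambda(\mathrm dx)\D t$. The
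\emph{demand} $\Lambda$ is a finite, non-zero, non-atomic measure. A
peer born at $x$ has an independent file size with law $G_x$, where
$x\mapsto G_x$ is measurable and each $G_x$ has mean $F\in(0,\infty)$.
A peer with size zero leaves at once.

A configuration $\phi$ is a finite subset of $D$. We write $\phi+x$
and $\phi-x$ for the addition and the removal of a point. A peer
$x\in\phi$ downloads at a finite rate $\mu(x,\phi)$, where $\mu$ is
measurable and $\mu(x,\{x\})=0$. It leaves when it has received its
file. As in the main model of \cite{BMN}, chunk availability is
ignored.

The positions, sizes and residual sizes of the peers form a Markov
process. A \emph{steady state} is an invariant probability of this
process. Densities of configurations are taken with respect to
$\mathrm d\phi=\sum_n\Lambda^{\otimes n}/n!$.

The system is \emph{insensitive} if there is a law $P$ such that, for
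every family $(G_x)$ with mean $F$, there is a steady state in which
the configuration has law $P$. It is \emph{reversible} if, for
exponential sizes, it has a steady state in which the configuration
process is reversible in time.

\subsection{Rate Functions and Peering Rules}

The systems of \cite{BMN} are \emph{additive}:
\begin{equation}\label{eq:add}
\mu(x,\phi)=\sum_{y\in N(x,\phi)}g(d(x,y)).
\end{equation}
The function $g$ describes the transport protocol. Examples are $C/r$
(TCP), $C/(r+q)$ (TCP with an affine round trip time) and
$\frac12\log(1+Cr^{-\alpha})$ (a wireless channel). The \emph{peering
rule} $N(x,\phi)\subset\phi-x$ selects, for instance, the peers within
a fixed range or the $L$ nearest ones. We allow any measurable rule.
It need not be symmetric, local or translation invariant.

\subsection{Mathematical Assumptions}

Our impossibility results use the following assumption.

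\smallskip
\noindent{\bf (A)} The domain $D\subset\R^k$ is compact and convex
with non-empty interior, $d$ is the Euclidean distance, and
$\Lambda(\mathrm dx)=\lambda\D x$. There is an $r_0>0$ such that
$\mu(x,\phi)>0$ whenever $d(x,\phi-x)\le r_0$.
\smallskip

Both peering rules of \cite{BMN} satisfy the last condition.

Our exact solutions assume that $d$ has \emph{strict negative type}.
This means that there is a map $x\mapsto b_x$ into a Hilbert space
such that
\begin{equation}\label{eq:embed}
\|b_x-b_y\|^2=d(x,y),
\end{equation}
and such that distinct points have affinely independent images.
Euclidean distances have this property in every dimension
\cite{Schoenberg}.

\section{Mathematical Analysis}\label{sec:theory}

\subsection{Balance}

We say that $\mu$ is \emph{balanced} by a function $\Psi$ if
$\Psi(\emptyset)=0$, $\Psi=1$ on singletons, $\Psi>0$ on larger
configurations, and
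\begin{equation}\label{eq:bal}
\mu(x,\phi)\Psi(\phi)=\Psi(\phi-x)\quad\text{for all }x\in\phi .
\end{equation}

\begin{prop}\label{prop:suff}
Let $\mu$ be balanced by $\Psi$, with
$Z=\int F^{|\phi|}\Psi(\phi)\D\phi<\infty$. For every family $(G_x)$,
the system has a unique steady state, and the configuration has
density $F^{|\phi|}\Psi(\phi)/Z$. If $W(x)\Lambda(\mathrm dx)$ is its
intensity measure, a peer born at $x$ with size $s$ has mean latency
$sW(x)/F$.
\end{prop}

\begin{prop}\label{prop:nec}
Under (A), suppose that the system is insensitive or reversible. Then
the corresponding configuration law has a density $p$, which is
positive for almost every non-empty $\phi$. For almost every $\phi$,
\begin{equation}\label{eq:db}
\mu(x,\phi)\,p(\phi)=F\,p(\phi-x)\quad\text{for all }x\in\phi .
\end{equation}
\end{prop}

The proofs are in Appendices~\ref{app:suff} and~\ref{app:nec}.

\subsection{Additive Systems}

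\begin{thm}[Rigidity]\label{thm:rigid}
Consider an additive system satisfying (A), with $g$ positive and
strictly decreasing. The following are equivalent:
\begin{enumerate}
\item the system is insensitive;
\item the system is reversible;
\item $k=1$, there is a constant $C$ such that $g(r)=C/r$ for
$r<\operatorname{diam}D$, and, for almost every $\phi$, the set
$N(x,\phi)$ consists of the peers adjacent to $x$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:rigid}. Its main step concerns three
peers. Whichever connections they open, balance forces the triangle
with side lengths $1/g$ to be flat.

Strict monotonicity is needed. With a constant rate (UDP) and the $L$
nearest peers, $\mu$ depends only on $|\phi|$. That system is
insensitive in all dimensions, but distances have no effect on it.

\subsection{The Overlap Rule}

Let
\[
(y|z)_x=\tfrac12\bigl(d(x,y)+d(x,z)-d(y,z)\bigr).
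\]
In a tree, this is the length shared by the routes from $x$ to $y$ and
from $x$ to $z$. For a signed measure $\omega$ of total mass $1$, let
\begin{align}
O_x(\omega)&=\iint (y|z)_x\,\omega(\mathrm dy)\,\omega(\mathrm dz)
\nonumber\\
&=\Bigl\|b_x-\int b_y\,\omega(\mathrm dy)\Bigr\|^2.\label{eq:O}
\end{align}
The second form follows from \eqref{eq:embed}. When $\omega\ge0$
describes how $x$ splits its download, $O_x(\omega)$ is the mean
overlap of the routes of two independent packets. We define the
\emph{effective distance} and the \emph{overlap rule} with constant
$C$ by
\begin{align}
\de(x,\phi)&=\min\{O_x(\omega):\omega\text{ carried by }\phi,\
\omega(\phi)=1\},\nonumber\\
\mu(x,\phi)&=C/\de(x,\phi-x),\label{eq:rule}
\end{align}
with $\de(x,\emptyset)=\infty$. Signed weights are allowed in the
minimum.

For two peers, \eqref{eq:rule} is the TCP rate. When the routes from
$x$ do not overlap, it is the additive rate $\sum_yC/d(x,y)$. On the
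line, let the peers adjacent to $x$ be at distances $a$ and $b$, and
let $\omega_-$ and $\omega_+$ be the masses on the two sides of $x$.
Then $O_x(\omega)\ge a\omega_-^2+b\omega_+^2$, with equality when
$\omega$ is carried by these two peers. Hence $1/\de=1/a+1/b$, and we
recover the toy example.

A point process is \emph{determinantal} with kernel $K$ if, for each
$n$, its $n$th factorial moment measure has density
$\det[K(x_i,x_j)]_{i,j\le n}$ with respect to $\Lambda^{\otimes n}$.

\begin{thm}[Exact solution]\label{thm:det}
Let $(D,d)$ be compact and of strict negative type. Under the overlap
rule, for every demand and every family $(G_x)$, there is a unique
steady state. The configuration is determinantal, with a continuous
symmetric kernel $K$ that depends on $(G_x)$ only through $F$. The
mean latency of a peer born at $x$ is $W(x)=K(x,x)$, and
\begin{equation}\label{eq:var}
W(x)=\min_{w}\Bigl\{\frac FC\,O_x(w\Lambda)+\int w^2\D\Lambda\Bigr\},
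\end{equation}
where $w\in L^2(\Lambda)$ is subject to $\int w\D\Lambda=1$. The
unique minimizer is $w=K(x,\cdot)$.
\end{thm}

The proof is in Appendix~\ref{app:det}. To interpret \eqref{eq:var},
take $w$ constant on the ball $B(x,R)$ and zero outside. This gives
\[
W(x)\le\frac{FR}{C}+\frac1{\Lambda(B(x,R))}.
\]
The first term is the time needed to transfer a file over a distance
$R$. The second is the mean waiting time for an arrival within that
distance; it has the form of the hard-core latency proposed in
\cite{BMN}. The exact latency is the best compromise between the two
costs over all weight functions $w$.

\subsection{Repulsion and Super-Scalability}

\begin{cor}\label{cor:resp}
In the setting of Theorem~\ref{thm:det}, the density of pairs of peers
is $W(x)W(y)-K(x,y)^2$. If the demand becomes
$(1+\varepsilon h)\Lambda$, with $h$ bounded, then
\begin{equation}\label{eq:resp}
\frac{\partial W(x)}{\partial\varepsilon}\Big|_{\varepsilon=0}
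=-\int K(x,y)^2h(y)\,\Lambda(\mathrm dy).
\end{equation}
Replacing $\Lambda$ by a larger demand never increases $W(x)$.
Multiplying $\Lambda$ by a constant larger than $1$ strictly decreases
$W(x)$, for every $x$.
\end{cor}

\emph{Proof of corollary:}
The first claim is a $2\times2$ determinant. Next, view \eqref{eq:var}
as a minimum over the measure $\omega=w\Lambda$. The demand only
enters the term $\int(\mathrm d\omega/\mathrm d\Lambda)^2\D\Lambda$,
which is non-increasing in $\Lambda$. For the demand
$(1+\varepsilon h)\Lambda$, this term is
$\int w^2(1+\varepsilon h)^{-1}\D\Lambda$. The functional is
quadratic, uniformly convex in $w$ and smooth in $\varepsilon$, so its
minimum can be differentiated with $w$ frozen at $K(x,\cdot)$. This
gives \eqref{eq:resp}. For $h=1$ the derivative is negative, because
$K(x,\cdot)$ has integral $1$.\done

In \cite{BMN}, repulsion is the reason why the system is slower than
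its fluid limit. Here it is also what makes the system super-scalable:
demand at $y$ helps $x$ exactly to the extent that peers at $x$ and
$y$ repel each other.

\subsection{The Line}

\begin{thm}\label{thm:line}
For every family $(G_x)$, the stationary configuration of the adjacent
TCP system on $[0,\ell]$ has the law \eqref{eq:toy}, and the mean
latency is
\begin{equation}\label{eq:segment}
\frac12\sqrt{\frac F{\lambda C}}\,\coth(\kappa\ell)
+\frac1{2\lambda\ell}.
\end{equation}
On the whole line, with i.i.d.\ sizes of mean $F$, the system has a
stationary regime in which the peers are every other point of a
Poisson process of intensity $\kappa$. The mean latency in this regime
is $\frac12\sqrt{F/(\lambda C)}$.
\end{thm}

The proof is in Appendix~\ref{app:line}. The $\lambda^{-1/2}$ law,
which \cite{BMN} obtains when peers have many neighbors, thus holds
exactly on the line with two neighbors per peer.

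\subsection{The Plane}

In the nearest-peer TCP system, $\mu(x,\phi)=C/d(x,\phi-x)$. By
Theorem~\ref{thm:rigid}, it is not insensitive. We call
\emph{$\theta$-throttling} of this system any rate rule such that
\[
\frac{\theta C}{d(x,\phi-x)}\le\mu(x,\phi)\le\frac{C}{d(x,\phi-x)} .
\]

\begin{thm}[Cost of insensitivity]\label{thm:throttle}
For every finite non-empty $\phi\subset\R^2$ and every $x\notin\phi$,
\begin{equation}\label{eq:sandwich}
d(x,\phi)/\pi\le\de(x,\phi)\le d(x,\phi).
\end{equation}
Hence, on a compact planar domain, the overlap rule with constant
$C/\pi$ is an insensitive $(1/\pi)$-throttling. Under (A), in any
dimension, no $\theta$-throttling with $\theta>1/2$ is insensitive.
\end{thm}

The proof is in Appendix~\ref{app:throttle}. With an unspecified
constant, the lower bound in \eqref{eq:sandwich} is Pitt's strong
local nondeterminism of L\'evy's Brownian motion \cite{Pitt}. We
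follow his Fourier argument, with a test function suggested by
Boggio's formula for $(-\Delta)^{3/2}$ on the disc \cite{DG}.

\begin{thm}\label{thm:plane}
Consider the overlap rule with constant $C$ on $[-\ell,\ell]^2$, with
$\Lambda(\mathrm dx)=\lambda\D x$ and any family $(G_x)$. When
$\ell\to\infty$, locally uniformly in $x$ and $y$,
\begin{equation}\label{eq:Kplane}
K(x,y)\to\frac1{4\pi^2\lambda}\int_{\R^2}
\frac{e^{i\xi\cdot(x-y)}\D\xi}{1+C|\xi|^3/(\pi\lambda F)} .
\end{equation}
The mean latency over all peers tends to
\begin{equation}\label{eq:Wplane}
W_\infty=\frac{\pi^{2/3}}{3\sqrt3}
\left(\frac FC\right)^{2/3}\lambda^{-1/3}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:plane}. Replacing $C$ by $C/\pi$
gives \eqref{eq:headline}, whose constant is about $0.886$.

\section{Extensions of the Basic Model}

\subsection{Affine RTT}

An access delay turns the TCP rate into $C/(r+q)$. Let us apply the
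overlap rule to $d(x,y)+q1_{x\ne y}$, with $(D,d)$ as in
Theorem~\ref{thm:det}. This adds to the vectors $b_x$ mutually
orthogonal components of squared norm $q/2$. For $x\notin\phi$, it
therefore adds $\frac q2(1+\sum_y\omega(\{y\})^2)$ to $O_x(\omega)$.
In the plane, \eqref{eq:sandwich} remains true with $d(x,\phi)+q$ in
place of $d(x,\phi)$, so the same throttling range suffices.

In Appendix~\ref{app:det}, the matrix $L_t[\phi]$ becomes
$L_t[\phi]+\frac q2I$. Expanding its determinant in principal minors
and taking the coefficient of $t$ shows that $\Delta(\phi)$ becomes
\[
\sum_{\phi'\subset\phi}\Delta(\phi')\,(q/2)^{|\phi\setminus\phi'|}.
\]
By Proposition~\ref{prop:suff}, the steady state is the union of the
determinantal process of Theorem~\ref{thm:det} and an independent
Poisson process of intensity $\frac{Fq}{2C}\Lambda$. The mean latency
at $x$ is exactly
\[
W(x)+\frac{Fq}{2C}.
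\]

\subsection{Peers on a Network}

Let $D$ be a finite connected network whose links are segments, with
peers located along the links. View lengths as electrical resistances,
and let $d$ be the effective resistance. Then \eqref{eq:embed} holds
with $b_x$ the unit current from a fixed root to $x$. These currents
are affinely independent, since a current determines its sources. So
Theorem~\ref{thm:det} applies.

By Thomson's principle, $\de(x,\phi)$ is the resistance between $x$
and the set $\phi$ shorted to one node. In this setting, the overlap
rule reads the TCP relation ``rate equals window over round trip
time'' as Ohm's law, with conservation of flow at the routers. A peer
that has a neighbor on each side within its own link gets the adjacent
TCP rate.

\section{Conclusion}

Among the additive systems covered by Theorem~\ref{thm:rigid},
insensitivity singles out TCP between adjacent peers on a line. That
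system is the one-dimensional case of a rule with a determinantal
steady state, whose kernel gives the latency, the repulsion and the
effect of additional demand.

The planar formulas concern the throttled system, and not the
unmodified nearest-peer or fixed-range systems. The throttling factor
depends on the whole configuration, and we do not know how well a
local rule can approximate it. The best possible factor in the plane
lies between $1/\pi$ and $1/2$. Finally, we have not proved uniqueness
of the stationary regime on the whole line, nor constructed the
dynamics on the whole plane.

\section{Appendix: Proof of Proposition~\ref{prop:suff}}
\label{app:suff}

Call $(x,s)$ the mark of a peer with position $x$ and size $s$, and
let $r$ be its residual size. Let $Q$ be the restriction of
$\Lambda(\mathrm dx)G_x(\mathrm ds)$ to $s>0$, and let $\alpha>0$ be
its total mass.

\emph{Stationarity.}
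Let $\Pi$ be the measure given on states with $n$ peers by
\[
\frac{\Psi(\phi)}{Z\,n!}\prod_{i=1}^n
Q(\mathrm dx_i,\mathrm ds_i)\,1_{0<r_i<s_i}\D r_i .
\]
Integrating out $r_i$ and $s_i$ shows that $\Pi$ is a probability with
the announced configuration law. Let $\Pi^+$ be the measure of mass
$\alpha$ obtained by adding to $\Pi$ a newcomer with mark measure $Q$.
Start the process from $\chi=\Pi^++\alpha\Pi$, and stop it at the
first arrival or departure. We claim that its expected occupation
measure is $\Pi$, and that the state after the jump is distributed
according to $\chi$.

Fix $n\ge2$ marks, write $\mu_i=\mu(x_i,\phi)$, and omit the factor
$1/(Z\,n!)$. The residual vector moves in the box $\prod_i(0,s_i]$
with velocity $-(\mu_i)$, and arrivals interrupt it at rate $\alpha$.
Inside the box, $\chi$ has density $\alpha\Psi(\phi)$. On the face
$r_i=s_i$, it has density $\Psi(\phi-x_i)=\mu_i\Psi(\phi)$.

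Lebesgue measure on the box is the product of time along the flow
lines and of the flux measure, which is $\mu_i\prod_{j\ne i}\mathrm
dr_j$ on a face orthogonal to axis $i$. At a point reached in time
$\tau$ from the entrance of the box, the occupation density is
therefore
\[
\Psi(\phi)\Bigl(e^{-\alpha\tau}
+\int_0^\tau\alpha e^{-\alpha t}\D t\Bigr)=\Psi(\phi).
\]
For $n=1$, nothing moves and $\Pi^+$ has no mass, so the occupation
density is $\alpha\Psi/\alpha=\Psi$ again. This proves the first
claim. It also shows that arrivals produce the measure $\Pi^+$.

By the same computation, the mass that reaches the face $r_i=0$ has
density $\mu_i\Psi(\phi)=\Psi(\phi-x_i)$, and faces of lower dimension
receive no mass. Deleting peer $i$ and integrating over its mark shows
that departures produce $\alpha\Pi$. This proves the second claim.

Thus $\chi/(2\alpha)$ is invariant for the jump chain, with mean
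holding time $1/(2\alpha)$. By the Palm inversion formula \cite{BB},
$\Pi$ is a steady state. Under $\Pi$, the marks have intensity
$(s/F)W(x)Q(\mathrm dx,\mathrm ds)$. Little's law, applied to each
measurable set of marks, gives the mean latency.

\emph{Uniqueness.}
Choose $a>0$ such that $E=D\times(4a,5a)$ has $Q(E)>0$. From any
state, a long enough period without arrivals leaves at most one peer.
If none is left, the next arrival provides one.

Two peers alone have the same rate, by \eqref{eq:bal}. So one arrival
with mark $(y,s)\in E$, followed by a quiet period, turns a lone
residual $r$ into $|r-s|$. If $r>7a$, this lowers $r$ by at least $4a$
and keeps it above $2a$. If $r<2a$, the result is in $(2a,5a)$. Hence,
with positive probability, we reach a lone peer with $r\in[2a,7a]$.

Now let two peers with marks $m=(y,s)$ and $m'=(z,s')$ in $E$ arrive
in this order, followed by a quiet period. Let $v$ be the amount
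received by the first when the second arrives. The law of $v$ has a
positive density on $(0,r\wedge s)$. Let $\rho(v)$ be the final
residual of the second newcomer, with $\rho(v)=0$ if it has left.

The residual vector starts from $(r-v,s-v,s')$. It moves in a fixed
direction until a coordinate vanishes, and the other two then decrease
at equal speeds. So $\rho$ is continuous and piecewise affine on
$[0,r\wedge s]$. Moreover,
\[
\rho(r\wedge s)=s'-|r-s|>a .
\]
For $v=0$, the order of arrival is irrelevant and at most one peer
survives. Hence $\rho(0)=0$ for at least one of the pairs $(m,m')$ and
$(m',m)$. It follows that, for almost every $m'\in E$, the set of
$m\in E$ with $\rho(0)=0$ has positive measure. Indeed, for almost
every pair of exceptional marks, both orders would fail.

When $\rho(0)=0$, the range of $\rho$ contains $(0,a)$. Since $\rho$
is piecewise affine, the law of $\rho(v)$ charges every subset of
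$(0,a)$ with positive Lebesgue measure. So, from any state, the
process spends a positive expected time in every set of one-peer
states charged by $Q|_E\otimes\mathrm{Leb}|_{(0,a)}$. Its resolvent
chain is therefore irreducible, and has at most one invariant
probability \cite[Ch.~10]{MT}.\done

\section{Appendix: Proof of Proposition~\ref{prop:nec}}
\label{app:nec}

\emph{Step 1: every peer leaves.}
In a steady state, let $I_t$ be the set of peers present at time $t$
that never leave, and let $V_t$ be their total residual. The process
$|I_t|$ is stationary and non-decreasing, hence almost surely
constant. Then $V_t$ is stationary and non-increasing, hence constant
too. But if $I_0$ contains a peer, a newcomer with positive size
eventually lands within distance $r_0$ of it, and $V_t$ decreases. So
$I_0$ is empty.

With probability tending to $1$ as $t\to\infty$, the configuration at
time $t$ is thus a subset of the Poisson arrivals. Its law, which does
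not depend on $t$, therefore has a density $p$.

\emph{Step 2: detailed balance.}
Let $h:D\to[\frac12,1]$ be measurable. Let the size at $x$ be
exponential of mean $F/h(x)$ with probability $h(x)$, and zero
otherwise. Given the initial state and the past configurations, the
residuals of the peers born after time $0$ are independent and
exponential. By Step~1, this holds for all peers in a steady state.
The configuration is then a birth-and-death process, with birth
intensity $h\Lambda$ and death rates $h(x)\mu(x,\phi)/F$.

In the reversible case, take $h=1$. Then \eqref{eq:db} is the detailed
balance equation of this process.

In the insensitive case, the same $p$ is stationary for every $h$. Let
$\nu$ be the signed measure
\[
\bigl[p(\phi)-F^{-1}\mu(x,\phi+x)p(\phi+x)\bigr]
\D\phi\,\Lambda(\mathrm dx).
\]
It is finite, because births and deaths have the same mean rate.
Stationarity gives, for all bounded $u$,
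\[
\int h(x)\,[u(\phi+x)-u(\phi)]\D\nu=0 .
\]
By linearity and a monotone class argument,
\[
\int[H(x,\phi+x)-H(x,\phi)]\D\nu=0
\]
for all bounded measurable $H$. Take
$H(x,\phi)=1_{x\in\phi}\,v(x,\phi-x)$, with $v$ bounded. Since
$x\notin\phi$ almost everywhere, we get $\int v\D\nu=0$. So $\nu=0$,
which is \eqref{eq:db}.

\emph{Step 3: positivity.}
For almost every configuration, \eqref{eq:db} holds for all its
subsets. Among these subsets, positivity of $p$ is preserved by adding
a point, and by removing a point that has a neighbor within distance
$r_0$.

Choose sets $B_1,\dots,B_j\subset D$ of positive volume such that any
points $y_i\in B_i$ form an $(r_0/3)$-net of $D$. For almost every
$\phi$ with $p(\phi)>0$, $z\in D$ and $y_i\in B_i$, the density is
positive at $\phi+z+y_1+\dots+y_j$. Join the points of this
configuration that are within distance $r_0$. The resulting graph is
connected, because $D$ is. Removing one by one the leaves of a
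spanning tree rooted at $z$ gives $p(\{z\})>0$. This holds for almost
every $z$, and adding points completes the proof.\done

\section{Appendix: Proof of Theorem~\ref{thm:rigid}}
\label{app:rigid}

Assume 3). Up to a null set of configurations, which the stationary
process never visits, $\mu$ is balanced by \eqref{eq:gaps}.
Proposition~\ref{prop:suff} gives 1), and detailed balance gives 2).

Conversely, assume 1) or 2), and let $p$ be given by
Proposition~\ref{prop:nec}. The statements below are meant for almost
every configuration. By \eqref{eq:db}, all rates are positive when
$|\phi|\ge2$. Let $\varrho=1/g$, which is strictly increasing.

\emph{Two peers.}
Both have rate $g(|x-y|)$. So \eqref{eq:db} gives
$p(\{x\})=p(\{y\})$. Hence $p$ is constant on singletons, and
$p(\{x,y\})$ is proportional to $\varrho(|x-y|)$.

\emph{Three peers.}
Label them so that
\[
a=\varrho(|y-z|)<b=\varrho(|x-z|)<c=\varrho(|x-y|).
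\]
By \eqref{eq:db}, their rates satisfy $\mu_x/a=\mu_y/b=\mu_z/c$. Each
peer selects one or both of the others, so
\begin{align*}
bc\,\mu_x&\in\{b,\ c,\ b+c\},\\
ac\,\mu_y&\in\{a,\ c,\ a+c\},\\
ab\,\mu_z&\in\{a,\ b,\ a+b\}.
\end{align*}
The three left-hand sides are equal. The only common element of the
first two sets is $c$, and it belongs to the third only if
\begin{equation}\label{eq:flat}
c=a+b .
\end{equation}

If $k\ge2$, the side lengths of a uniform random triangle have a
density in $\R^3$. Given the two shorter sides, at most one length of
the third satisfies \eqref{eq:flat}. So \eqref{eq:flat} fails almost
surely, a contradiction.

Hence $k=1$, and $\varrho(u+v)=\varrho(u)+\varrho(v)$ for almost all
$u,v>0$ with $u+v<\operatorname{diam}D$. Taking limits from above, the
right-continuous version of $\varrho$ satisfies this equation for all
such $u,v$. Being monotone, it is linear. It is then continuous, and
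so equals $\varrho$. Thus $g(r)=C/r$.

\emph{Any number of peers.}
Let $\Psi$ be given by \eqref{eq:gaps}. We show by induction on
$n=|\phi|$ that $p(\phi)=c_0F^n\Psi(\phi)$ for a constant $c_0$, and
that the rule is adjacency. This is known for $n\le2$.

Let $n\ge3$ and $\phi=\{x_1<\dots<x_n\}$. By \eqref{eq:db} and the
induction hypothesis, the rate of each peer is its adjacent TCP rate
times the common factor $t=c_0F^n\Psi(\phi)/p(\phi)$. Let $N_i$ be the
set of indices selected by $x_i$. For the two extreme peers, we get
\[
t=\sum_{j\in N_1}\frac{x_2-x_1}{x_j-x_1}
=\sum_{j\in N_n}\frac{x_n-x_{n-1}}{x_n-x_j}.
\]
We may assume that the $x_i$ are algebraically independent over
$\mathbb Q$. The two sums then coincide as rational functions.

If $N_1$ contained an index $j$ with $2<j<n$, only the first sum would
have a pole along $x_j=x_1$. If $N_1$ contained $n$, multiply both
sums by $x_n-x_1$ and set $x_n=x_1$. The first gives $x_2-x_1$, and
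the second gives $0$ or $x_1-x_{n-1}$, which is impossible. So
$N_1=\{2\}$ and $t=1$.

Finally, for each $i$, the rational functions $1/(x_j-x_i)$, $j\ne i$,
are linearly independent. Equality with the adjacent TCP rate
therefore forces $N_i$ to consist of the adjacent indices.\done

\section{Appendix: Proof of Theorem~\ref{thm:det}}
\label{app:det}

\emph{Balance.}
For $o\in\phi$, let $\Delta(\phi)$ be the Gram determinant of the
vectors $b_y-b_o$, $y\in\phi-o$. It is positive, does not depend on
$o$, and equals $1$ on singletons. Let $\Delta(\emptyset)=0$. By
\eqref{eq:O}, $\de(x,\phi-x)$ is the squared distance from $b_x$ to
the affine hull of the other vectors. The base-times-height formula
gives
\[
\Delta(\phi)=\Delta(\phi-x)\,\de(x,\phi-x),\qquad|\phi|\ge2 .
\]
So $\mu$ is balanced by $\Psi(\phi)=\Delta(\phi)/C^{|\phi|-1}$. Since
$\Delta(\phi)\le(\operatorname{diam}D)^{|\phi|-1}$, we have
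$Z<\infty$, and Proposition~\ref{prop:suff} applies.

Multiplying $d$ and $C$ by $F/C$ changes neither $\mu$ nor
\eqref{eq:var}, so we now assume $C=F$. The stationary configuration
law $P$ then has density proportional to $\Delta$.

\emph{The kernel.}
Write $(\cdot,\cdot)$ for the inner product of $L^2(\Lambda)$. We use
the following classical fact \cite{Macchi}. Let $L$ be a continuous
positive semi-definite kernel on $D$, and let $L[\phi]$ be its matrix
on $\phi$. The point process with density proportional to
$\det L[\phi]$ is determinantal, with kernel
\begin{equation}\label{eq:macchi}
L(x,y)-\bigl(L(x,\cdot),(I+L)^{-1}L(y,\cdot)\bigr).
\end{equation}

Apply this to $L_t(x,y)=t+\langle b_x,b_y\rangle$, $t\ge0$, and call
the law $P_t$ and the kernel $K_t$. Subtracting the first row and
column from the others shows that
\[
\det L_t[\phi]=\det L_0[\phi]+t\Delta(\phi).
\]
So $P_t$ is a mixture of $P_0$ and $P$, and the weight of $P$ tends to
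$1$ as $t\to\infty$.

Let $A=(I+L_0)^{-1}$ and $\gamma_x=L_0(x,\cdot)$. Let
$u(x)=1-(\gamma_x,A1)$, which is a continuous version of $A1$, and let
$a=(1,A1)>0$. We have
\[
(I+L_t)^{-1}=A-\frac{t}{1+ta}\,u\otimes u .
\]
Substituting in \eqref{eq:macchi} gives
$K_t(x,y)=K_0(x,y)+\frac t{1+ta}u(x)u(y)$. Factorial moment measures
are linear under mixtures. Letting $t\to\infty$, we conclude that $P$
is determinantal, with kernel
\[
K(x,y)=L_0(x,y)-(\gamma_x,A\gamma_y)+u(x)u(y)/a .
\]
By Proposition~\ref{prop:suff}, $W(x)=K(x,x)$.

\emph{The variational formula.}
The functional in \eqref{eq:var} equals
\[
L_0(x,x)-2(\gamma_x,w)+(w,(I+L_0)w),
\]
which is strictly convex. Since $I-L_0A=A$, the function
$w_x=K(x,\cdot)$ equals $A\gamma_x+(u(x)/a)A1$. Hence $(1,w_x)=1$, and
$(I+L_0)w_x-\gamma_x$ is the constant $u(x)/a$. These are the Lagrange
conditions, so $w_x$ is the minimizer.

Let $e_x=(b_x-\int b_z\,w_x(z)\Lambda(\mathrm dz),\,w_x)$, a vector in
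the direct sum of the two Hilbert spaces. The minimum in
\eqref{eq:var} is $\|e_x\|^2$. The Lagrange conditions give
\begin{align}
\langle e_x,e_y\rangle
&=L_0(x,y)-(\gamma_x,w_y)+u(y)/a\nonumber\\
&=K(x,y).\label{eq:gram}
\end{align}
Taking $y=x$ proves \eqref{eq:var}.\done

\section{Appendix: Proof of Theorem~\ref{thm:line}}
\label{app:line}

On the segment, Proposition~\ref{prop:suff} gives \eqref{eq:toy}. A
Poisson variable of parameter $\kappa\ell$ conditioned to be odd has
mean $\kappa\ell\coth(\kappa\ell)$. The mean number of peers is thus
$(1+\kappa\ell\coth(\kappa\ell))/2$. Dividing by $\lambda\ell$ gives
\eqref{eq:segment}.

On the line, let $G$ be the size law. Start from every other point of
a Poisson process of intensity $\kappa$, with the parity chosen by a
fair coin. This is a stationary renewal process. Give the peers
i.i.d.\ sizes and residuals with law
$F^{-1}G(\mathrm ds)1_{0<r<s}\D r$.

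Fix $t>0$, and choose $\varepsilon>0$ such that a residual exceeds
$\varepsilon$ with positive probability. Call an initial peer a
\emph{barrier} if its residual exceeds $\varepsilon$, and if no other
initial peer and no arrival before time $t$ lies within distance
$2Ct/\varepsilon$ of it. A barrier receives at most $\varepsilon$ bits
by time $t$, so it stays throughout $[0,t]$. By ergodicity, there are
barriers arbitrarily far in both directions. Between two barriers,
finitely many peers evolve, with no influence from outside. The
dynamics is therefore uniquely defined on $[0,t]$.

Now consider the steady state on $[-\ell,\ell]$ and a fixed window.
The parities of the Poisson counts on the two sides of the window are
independent and, as $\ell\to\infty$, asymptotically uniform. So the
restriction of this steady state to the window converges in total
variation to that of our initial state.

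Fix a bounded interval $J$. Take the window so large that, with
probability close to $1$, it contains a barrier on each side of $J$,
together with their empty neighborhoods. For large $\ell$, couple the
two systems so that their initial states and arrivals agree in the
window with probability close to $1$. On these events, their states in
$J$ agree at time $t$. The system on the segment is stationary, so the
system on the line is too.

The density of peers is $\kappa/2$. Every peer leaves, by Step~1 of
Appendix~\ref{app:nec} applied to the peers in $J$. Little's law then
gives the mean latency $\kappa/(2\lambda)$.\done

\section{Appendix: Proof of Theorem~\ref{thm:throttle}}
\label{app:throttle}

\emph{The bounds \eqref{eq:sandwich}.}
For the upper bound, put all the mass of $\omega$ on the nearest peer.

For the lower bound, write
$\hat\omega(\xi)=\int e^{i\xi\cdot y}\omega(\mathrm dy)$. In the
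plane, $2\pi|y|=\int(1-\cos\xi\cdot y)|\xi|^{-3}\D\xi$. Also,
$O_x(\omega)$ is the integral of $-\frac12|y-z|$ against
$(\delta_x-\omega)^{\otimes2}$. Hence
\begin{equation}\label{eq:fourier}
O_x(\omega)=\frac1{4\pi}\int_{\R^2}
\frac{|e^{i\xi\cdot x}-\hat\omega(\xi)|^2}{|\xi|^3}\D\xi .
\end{equation}
By translation and scaling, assume $x=0$ and $d(0,\phi)=1$. Let
\[
\psi(y)=\int_0^1\sqrt{(t^2-|y|^2)^+}\;\frac{\mathrm dt}t .
\]
This function is continuous, equals $1$ at the origin, and vanishes on
$\phi$. Put $\rho=|\xi|$. The Fourier transform of
$\sqrt{(t^2-|y|^2)^+}$ is half that of a ball of radius $t$ in $\R^3$,
namely $2\pi(\sin\rho t-\rho t\cos\rho t)/\rho^3$. Therefore
\[
\hat\psi(\xi)=2\pi\,\frac{\Si\rho-\sin\rho}{\rho^3},
\qquad\Si\rho=\int_0^\rho\frac{\sin t}{t}\D t .
\]
This transform is integrable. For $\omega$ of mass $1$ carried by
$\phi$, Fourier inversion gives
\[
1=\psi(0)-\int\psi\D\omega
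=\frac1{4\pi^2}\int\hat\psi\,(1-\hat\omega)\D\xi .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:fourier},
\begin{align*}
1&\le O_0(\omega)\,\frac1{4\pi^3}\int\hat\psi(\xi)^2|\xi|^3\D\xi\\
&=2\,O_0(\omega)\int_0^\infty
\frac{(\Si\rho-\sin\rho)^2}{\rho^2}\D\rho .
\end{align*}
The last integrand equals
$\sin^2\!\rho/\rho^2-\bigl((\Si\rho)^2/\rho\bigr)'$, so its integral
is $\pi/2$. Thus $O_0(\omega)\ge1/\pi$. This proves
\eqref{eq:sandwich}, and insensitivity follows from
Theorem~\ref{thm:det}.

\emph{The bound $\theta\le1/2$.}
Suppose that a $\theta$-throttling is insensitive. By
Proposition~\ref{prop:nec}, for almost every
$\phi=\{x_0,\dots,x_n\}$,
\[
\prod_{j=1}^n\mu(x_j,\{x_0,\dots,x_j\})
=\frac{F^np(\{x_0\})}{p(\phi)} .
\]
The product is thus the same for all orderings of $x_1,\dots,x_n$.
Consequently, the values of $\prod_jd(x_j,\{x_0,\dots,x_{j-1}\})$ for
two orderings have ratio at most $\theta^{-n}$. By continuity, this
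last bound holds for every configuration.

Take $n=2^m$, and $n+1$ aligned points with spacing $\varepsilon$,
with $x_0$ at one end. In the natural order, the product is
$\varepsilon^n$. If we insert the far end first and then successive
midpoints, it is $2^e\varepsilon^n$, where
\[
e=m+\sum_{j=0}^{m-1}2^j(m-1-j)=n-1 .
\]
So $2^{n-1}\le\theta^{-n}$. Letting $m\to\infty$ gives
$\theta\le1/2$.\done

\section{Appendix: Proof of Theorem~\ref{thm:plane}}
\label{app:plane}

Let $S(\xi)=\pi F/(C|\xi|^3)$ and $m=\lambda S/(1+\lambda S)$. By
\eqref{eq:fourier} and Plancherel's formula, the functional in
\eqref{eq:var}, evaluated at $\omega=w\Lambda$, is
\[
\frac1{4\pi^2}\int\bigl(S\,|e^{i\xi\cdot x}-\hat\omega|^2
+\lambda^{-1}|\hat\omega|^2\bigr)\D\xi .
\]
Completing the square turns this into
\begin{equation}\label{eq:square}
\frac1{4\pi^2\lambda}\int m\D\xi
+\|\hat\omega-me^{i\xi\cdot x}\|_*^2 ,
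\end{equation}
where $\|f\|_*^2=(4\pi^2)^{-1}\int(S+\lambda^{-1})|f|^2\D\xi$. Since
$\int_0^\infty u(1+u^3)^{-1}\D u=2\pi/(3\sqrt3)$, the first term is
$W_\infty$. In particular, $W(x)\ge W_\infty$.

The second term can be made arbitrarily small with a compactly
supported $\omega$. To see this, take $x=0$. The function $m$ is
smooth away from the origin, is $1-O(|\xi|^3)$ near the origin, and is
$O(|\xi|^{-3})$ at infinity. It can therefore be approximated in
$\|\cdot\|_*$ by smooth, real, even, compactly supported functions
equal to $1$ near the origin. Their inverse transforms are real
Schwartz functions with integral $1$. Truncating such a function to a
large disc and renormalizing it changes the functional by an
arbitrarily small amount, because $0\le(y|z)_0\le|y|$.

So, for each $\varepsilon>0$, there is an $R$ such that
$W(x)\le W_\infty+\varepsilon$ whenever $B(x,R)\subset D$. Moreover,
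$W$ is bounded uniformly in $x$ and $\ell\ge1$: take $\omega$ uniform
on a unit square of $D$ containing $x$. The average of $W$ over $D$
therefore tends to $W_\infty$.

Finally, by \eqref{eq:square}, the minimizers $\omega_x$ satisfy
$\|\hat\omega_x-me^{i\xi\cdot x}\|_*\to0$, locally uniformly in $x$.
Writing the inner product \eqref{eq:gram} in Fourier variables, we
obtain
\[
K(x,y)\to\frac1{4\pi^2}\int e^{i\xi\cdot(x-y)}
\Bigl(S(1-m)^2+\frac{m^2}\lambda\Bigr)\D\xi .
\]
The term in parentheses equals $m/\lambda$, which gives
\eqref{eq:Kplane}.\done

\end{document}
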